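\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cmax}{\mathcal{C}_{\max}}
\newcommand{\Reg}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\allowdisplaybreaks

\title{The Maximal-Error Capacity Region of Gaussian Multiple Access with Linearly Independent Signatures, at High SNR or Weak Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $K$-user Gaussian multiple-access channel with scalar inputs, a vector output and deterministic encoders, under the maximal error criterion. The average-error region is given by log-determinant constraints. We show that an achievable region results when the identity matrix in each constraint is replaced by the least favorable inverse correlation matrix. We then prove that this is the entire capacity region, with a strong converse, in two cases: for any linearly independent signatures once all SNRs exceed an explicit threshold, and at all SNRs when the correlation matrix of the signatures is within $1-1/\sqrt2$ of the identity in operator norm. In both cases the region is strictly smaller than the average-error region, unless the signatures are orthogonal. For the two-user scalar channel with SNRs $P_2\ge 8(1+P_1)$, the same formula gives the exact corner point at which the weak user attains its single-user capacity.
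\end{abstract}

\section{Introduction}

Suppose that a code has to protect every message, and not only a typical one. With one transmitter this costs nothing in rate, since the worst messages can be discarded. With several transmitters the bad objects are tuples of messages, and a tuple cannot be discarded on its own. What is the price, if the encoders may not randomize? For channels that are additive over a finite field there is none. Haim, Kochman and Erez~\cite{HKE} showed that on such a channel a linear code has a deterministic maximum-likelihood decoder which breaks ties fairly, so that all codewords have the same error probability. Giving the users complementary subspaces of one linear code carries this over to the multiple-access channel (MAC). In general there is a price, as Dueck showed by example~\cite{Dueck}. A random key of negligible rate removes it~\cite{Cai}, and so does negligible-rate advice from a helper who knows all messages~\cite{NEL1}. Without such aids the maximal-error capacity region has remained unknown~\cite{Kosut}, also for the Gaussian MAC~\cite[footnote~1]{FongTan}.

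We determine this region for two classes of Gaussian channels, with any number of users. Let $G$ be the Gram matrix of the users' signatures (channel vectors or spreading sequences). Under average error, the total rate of a set $S$ of users is limited by $\frac12\log\det(I+G_S)$. Under maximal error, this quantity is replaced by
\[
\min_\Gamma\ \tfrac12\log\det\left(\Gamma^{-1}+G_S\right),
\]
where $\Gamma$ ranges over correlation matrices. The resulting region is always achievable (Theorem~\ref{thm:ach}). It is the capacity region when the signatures are weakly correlated, and when they are linearly independent and all SNRs exceed a finite threshold (Theorem~\ref{thm:main}). For the two-user scalar channel it gives one exact corner point, provided that the SNRs are sufficiently unequal (Theorem~\ref{thm:corner}). Some restriction is needed, as Remark~\ref{rem:tdma} shows. We do not determine the whole region of the scalar channel.

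The formula has a simple meaning. Codebooks that are drawn independently still contain tuples with atypical empirical correlation $\Gamma$, and these tuples must be decoded too. The difficulty is that carefully designed codebooks may contain far fewer such tuples. We show that, under our assumptions, avoiding them makes the channel output non-Gaussian, and that this costs at least as much rate as it gains.

\section{Notation and Background}

A block of $n$ channel uses is described by
\begin{align}
Y=Hx+Z .
\end{align}
The rows $x_1,\ldots,x_K\in\RR^n$ of $x$ are the transmitted words, and $Z$ has i.i.d.\ standard Gaussian entries. The columns $h_1,\ldots,h_K$ of the fixed real matrix $H$ are nonzero, and are called signatures. We write $V(y|x)$ for the channel density, $V_x$ for the output law given $x$, and $\pi V$ for the output law when the input has law $\pi$. The Euclidean (Frobenius) norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and logarithms are natural.

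User $k$ maps $M_k$ messages deterministically to words with $|x_k|^2\le n$, so its SNR is $P_k=|h_k|^2$. Set
\[
G=H^TH,\qquad \Omega_{jk}=G_{jk}/\sqrt{P_jP_k}.
\]
A subscript $S\subseteq\{1,\ldots,K\}$ denotes restriction to the users in $S$. The maximal error probability $\bar\epsilon$ is the largest conditional error probability over all message tuples. The region $\Cmax$ is the closure of the set of rate tuples achievable with $\bar\epsilon\to0$. The average-error capacity region is the polymatroid given by $\sum_{k\in S}R_k\le\frac12\log\det(I+G_S)$ for all $S$~\cite{Verdu}.

A \emph{correlation matrix} is a positive-definite matrix with unit diagonal. We denote by $\gamma_A$ the law, and the density, of a matrix with $n$ i.i.d.\ $\mathcal N(0,A)$ columns. The standard Gaussian law on $\RR^n$ is $\gamma$, and $\varphi_A=\gamma_A/\gamma_I$. In the divergence $D(\cdot\|\cdot)$ and in the quadratic Wasserstein distance $W_2$, a random variable stands for its law.

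\begin{definition}[Worst-correlation region]
For nonempty $S$, let
\begin{align}\label{eq:F}
F(S)=\min_\Gamma\ \tfrac12\log\det\left(\Gamma^{-1}+G_S\right),
\end{align}
where the minimum is over correlation matrices indexed by $S$. The region $\Reg$ consists of the nonnegative rate tuples with $\sum_{k\in S}R_k\le F(S)$ for all nonempty $S$.
\end{definition}

The determinant in~\eqref{eq:F} exceeds $1/\det\Gamma\ge1$. Hence the minimum is attained and $F(S)>0$. Fix a minimizer $\Gamma^S$, and let $Q^S=\gamma_{I+H_S\Gamma^SH_S^T}$ be the output law of the users in $S$ under the input $\gamma_{\Gamma^S}$. When $S$ contains all users we write $F$, $\Gamma$ and $Q$. The direct part and the converse both rest on the following identity, which applies to each $S$ upon deleting the other users.

\begin{lemma}\label{lem:flat}
The matrix $L=\Gamma+\Gamma G\Gamma$ is diagonal. If $L_k$ are its diagonal entries, then for every $x$,
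\begin{align}\label{eq:flat}
D(V_x\|Q)+\log\varphi_\Gamma(x)=nF+\frac12\sum_k\left(1-L_k^{-1}\right)\left(|x_k|^2-n\right).
\end{align}
\end{lemma}

\begin{IEEEproof}
The derivative of $\log\det(\Gamma^{-1}+G)$ in a symmetric direction $E$ is $-\tr(L^{-1}E)$. It vanishes whenever $E$ has zero diagonal, so $L^{-1}$ is diagonal. Up to a constant, the left side of~\eqref{eq:flat} is half the sum, over the columns of $x$, of the quadratic form with matrix
\[
H^T(I+H\Gamma H^T)^{-1}H-\Gamma^{-1}+I=I-L^{-1},
\]
where we used the matrix inversion lemma. To find the constant, average over $x\sim\gamma_\Gamma$. The result is $\frac n2\log\det(I+H\Gamma H^T)-\frac n2\log\det\Gamma=nF$.
\end{IEEEproof}

For two users the minimization is explicit. With $r=\Omega_{12}$, the determinant in~\eqref{eq:F} equals
\[
(1-r^2)P_1P_2+\frac{1+P_1+P_2+2r\sqrt{P_1P_2}\,\Gamma_{12}}{1-\Gamma_{12}^2}.
\]
The minimum is at $\Gamma_{12}=-r\sqrt{P_1P_2}/\zeta$, and
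\begin{align}\label{eq:two}
F=\tfrac12\log\left((1-r^2)P_1P_2+\zeta\right),\qquad
\zeta=\frac{1+P_1+P_2+\sqrt{(1+P_1+P_2)^2-4r^2P_1P_2}}{2}.
\end{align}
The single-user constraints are the usual ones, $F(\{k\})=\frac12\log(1+P_k)$.

\section{I.I.D. Codebooks}

We start with independently drawn codewords. The usual information density has a mean that depends on the correlations within the transmitted tuple. By Lemma~\ref{lem:flat}, adding $\log\varphi_\Gamma$ removes this dependence, so that one threshold serves all tuples.

\begin{theorem}[Achievability]\label{thm:ach}
For every $K$ and every $H$ with nonzero columns, $\Reg\subseteq\Cmax$. A deterministic decoder suffices.
\end{theorem}

\begin{IEEEproof}
Fix $\eta>0$ and rates with $\sum_{k\in S}R_k\le F(S)-2\eta$ for all nonempty $S$. Let $M_k=\lceil e^{nR_k}\rceil$ and $M=\prod_kM_k$. Draw all codewords independently from $\gamma$ conditioned on $n-\sqrt n\le|x_k|^2\le n$. For large $n$ their density is at most $4\gamma$. Define the scores
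\[
i_S(x;y)=\log\frac{V(y|x)\,\varphi_{\Gamma^S}(x_S)}{Q^S(y-H_{S^c}x_{S^c})}.
\]
Let $\mathcal L(y)$ be the list of message tuples whose scores satisfy $i_S\ge nF(S)-n^{2/3}$ for all nonempty $S$. The decoder outputs a most likely member of the list, breaking ties in a fixed order.

Given any transmitted tuple, $i_S(x;Y)$ has mean $nF(S)+O(\sqrt n)$ by Lemma~\ref{lem:flat}. It is a sum of independent quadratic polynomials in the columns of $Z$, with total variance $O(n)$. Thus the transmitted tuple is missing from the list with probability $O(n^{-1/3})$, uniformly over codebooks and messages. On the other hand, for any fixed $y$ and $x_{S^c}$, the mean of $e^{i_S}$ over $x_S\sim\gamma_I$ is one. Hence freshly drawn codewords $X_S$ satisfy
\begin{align}\label{eq:fresh}
\mathbb P\left(i_S(X_S,x_{S^c};y)\ge nF(S)-n^{2/3}\right)\le4^Ke^{-nF(S)+n^{2/3}} .
\end{align}

\emph{Few competitors.} Fix a message tuple $m$. Send it through the channel $n$ independent times, and let $\mathcal L_m$ be the union of the $n$ resulting lists. Let $q$ be a constant integer and put $\ell=K!\,(q+K)^K$. The sunflower lemma~\cite{ER} states that any family of more than $\ell$ sets of size $K$ contains $q+K$ sets whose pairwise intersections all coincide. Apply it to tuples, viewed as sets of (user, message) pairs. If $|\mathcal L_m|>\ell$, we obtain a nonempty $S$ and $q+K$ members of $\mathcal L_m$ which agree outside $S$ and are pairwise different at every user in $S$. At least $q$ of them also differ from $m$ at every user in $S$.

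For a fixed choice of such $q$ tuples, condition on the codewords of $m$, on the $n$ outputs, and on the shared codewords outside $S$. The remaining $q|S|$ codewords are independent and fresh. By~\eqref{eq:fresh} and the union bound, for large $n$,
\[
\mathbb P(|\mathcal L_m|>\ell)\le\sum_SM\Big(n\,4^Ke^{-nF(S)+n^{2/3}}\prod_{k\in S}M_k\Big)^q\le2^KMe^{-qn\eta}.
\]
Choose $q$ so that $M^2e^{-qn\eta}\to0$. By Markov's inequality, with probability tending to one the codebooks satisfy
\begin{align}\label{eq:few}
\mathbb P\left(|\mathcal L_m|>\ell\ \middle|\ \text{codebooks}\right)\le\tfrac12\qquad\text{for all }m .
\end{align}

\emph{No close competitors.} Suppose that two tuples, with inputs $x$ and $x'$, differ at user $k$. Given all codewords except $x_k$, the event $|H(x-x')|\le n^{1/4}$ confines $x_k$ to a ball of radius $n^{1/4}/\sqrt{P_k}$. Its probability is at most $n^{-n/4}e^{O(n)}$. With probability tending to one, it occurs for none of the $M^2$ pairs. Fix codebooks with this property and with~\eqref{eq:few}.

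Let $e_m$ be the probability, given that $m$ is sent, that $m$ is in the list but is not chosen. Each competitor contributes at most $e^{-\sqrt n/8}$ to $e_m$. If $e_m\ge n^{-1/2}$ and $n$ is large, the competitors can therefore be split into $\ell+1$ groups, each contributing at least $n^{-1/2}/(2\ell+2)$. In $n$ transmissions every group then supplies a decoder output, with probability tending to one. This contradicts~\eqref{eq:few}. Hence $e_m<n^{-1/2}$ for all $m$, and $\bar\epsilon=O(n^{-1/3})$.
\end{IEEEproof}

\begin{remark}
An ordinary union bound controls a given tuple only with probability $1-e^{-n\eta}$ over the ensemble, which is too weak for $M$ tuples. Extracting a sunflower multiplies the exponent by $q$. This device is familiar from random graph theory~\cite{Spencer}.
\end{remark}

\section{Bounds for Arbitrary Codebooks}

Fix a code with $\bar\epsilon\le\epsilon<1$, whose decoder may be randomized. Constants in $O(\cdot)$ depend only on $H$ and $\epsilon$. A codeword can be shared by at most $1/(1-\epsilon)$ messages of its user, and we keep only one of them. By appending one symbol, which the decoder ignores, we may also assume that $|x_k|^2=n$ for every codeword. These steps change our bounds by $O(1)$. Let $\mu_k$ be uniform on the codebook of user $k$.

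Fixing the messages outside a set $S$, and subtracting their signals, gives a code of the same kind for the users in $S$. It is therefore enough to bound the sum rate.

\subsection{A Coupling Bound}

For a joint law $\pi$ of $K$ rows with marginals $\pi_k$, and a correlation matrix $A$, define
\begin{align}
\delta_A(\pi)=D\Big(\pi\,\Big\|\,\prod_k\pi_k\Big)-\EE_\pi\log\varphi_A .
\end{align}
For a coupling of the codebooks, $\delta_\Gamma$ measures how much harder it is to correlate them than to correlate Gaussian inputs.

\begin{proposition}\label{prop:coupling}
For every coupling $\pi$ of $\mu_1,\ldots,\mu_K$,
\begin{align}\label{eq:coupling}
\sum_k\log M_k\le nF+\delta_\Gamma(\pi)-D(\pi V\|Q)+O(\sqrt n).
\end{align}
\end{proposition}

\begin{IEEEproof}
Let $X\sim\pi$. We use the variance estimate of~\cite{PV}. For a tuple $x$ of codewords, the gradient of $y\mapsto\log(V(y|x)/\pi V(y))$ is $Hx-\EE[HX|Y=y]$, which has norm $O(\sqrt n)$. By the Gaussian Poincar\'e inequality, this function has variance $O(n)$ under $V_x$. With probability at least $(1-\epsilon)/2$ under $V_x$, the decoder is thus correct and the function is at most $D(V_x\|\pi V)+O(\sqrt n)$. It follows that under $\pi V$ the decoder outputs $x$ with probability at least $\exp(-D(V_x\|\pi V)-O(\sqrt n))$. These probabilities sum to at most one, so by Jensen's inequality
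\[
\EE\log\frac1{\pi(X)}\le I(X;Y)+O(\sqrt n).
\]
The left side equals $\sum_k\log M_k-D(\pi\|\prod_k\mu_k)$. On the right, $I(X;Y)=\EE D(V_X\|Q)-D(\pi V\|Q)$. Now apply Lemma~\ref{lem:flat}.
\end{IEEEproof}

To match Theorem~\ref{thm:ach}, we must find for arbitrary codebooks one coupling with
\begin{align}\label{eq:goal}
\delta_\Gamma(\pi)\le D(\pi V\|Q).
\end{align}

\subsection{Smoothed Codebooks}

A codebook is singular with respect to $\gamma$, so we couple noisy versions of the codebooks and then remove the noise. Given $a_k\in(0,1)$, let $p_k(\cdot|x_k)$ be the density of $\mathcal N(a_kx_k,(1-a_k^2)I)$. Let $\nu_k$ be its mixture over $x_k\sim\mu_k$, and put $D_k=D(\nu_k\|\gamma)$. If $U$ has rows $U_k\sim\nu_k$ and joint law $P_U$, then
\begin{align}\label{eq:deltaU}
\delta_A(P_U)=D(U\|\gamma_A)-\sum_kD_k .
\end{align}
Call a correlation matrix $A$ \emph{matched} to $(a_k)$ if $a_ja_kA_{jk}=\Gamma_{jk}$ for $j\ne k$. In that case the \emph{reference model} $P^*$ is the joint law in which $U\sim\gamma_A$ and the $X_k$ are drawn independently from $p_k(\cdot|U_k)$. In this model $X\sim\gamma_\Gamma$.

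\begin{lemma}\label{lem:denoise}
Let $A$ be matched to $(a_k)$, and let $U$ be a coupling of the $\nu_k$ with $D(U\|\gamma_A)<\infty$. Given $U$, draw the $X_k$ independently from the posteriors $\mu_k(x_k)p_k(U_k|x_k)/\nu_k(U_k)$. Then the law $\pi$ of $X$ is a coupling of the $\mu_k$, and
\begin{align}\label{eq:denoise}
\delta_A(P_U)-\delta_\Gamma(\pi)=D(P_{U|X}\|P^*_{U|X}|\pi)\ge0 .
\end{align}
\end{lemma}

\begin{IEEEproof}
The marginals are correct by Bayes' rule. Since $\gamma(x_k)p_k(u_k|x_k)$ is symmetric in $x_k$ and $u_k$, we have
\[
P^*(u|x)=\frac{\varphi_A(u)}{\varphi_\Gamma(x)}\prod_kp_k(u_k|x_k),\qquad
P(u|x)=\frac{P_U(u)}{\prod_k\nu_k(u_k)}\cdot\frac{\prod_k\mu_k(x_k)}{\pi(x)}\prod_kp_k(u_k|x_k).
\]
Take the expected logarithm of the ratio.
\end{IEEEproof}

The next lemma is the entropy form of Gaussian hypercontractivity and of its reverse. It is not new, and we derive it from~\cite{CDP,Lehec} in the form that we need.

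\begin{lemma}\label{lem:hyper}
Let $A$ be a correlation matrix.
\begin{enumerate}
\item[(i)] Every coupling $U$ of the $\nu_k$ satisfies $D(U\|\gamma_A)\ge\sum_kD_k/\lambda_{\max}(A)$.
\item[(ii)] If $A^{-1}\preceq\diag(c_k)$, then some coupling satisfies $D(U\|\gamma_A)\le\sum_kc_kD_k$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By~\cite{CDP}, if $A\preceq pI$ and $f_k\ge0$, then $\int\prod_kf_k(u_k)^{1/p}\,d\gamma_A\le\prod_k(\int f_k\,d\gamma)^{1/p}$. Take $f_k=\nu_k/\gamma$, and use $p^{-1}\sum_k\log f_k$ as the test function in the Donsker--Varadhan formula. This gives (i).

For (ii) we use two facts from~\cite{Lehec} about a standard Brownian motion $\beta$ on $[0,1]$. For any adapted drift $v$, the divergence of $\beta(1)+\int_0^1v\,dt$ from the law of $\beta(1)$ is at most $\frac12\EE\int_0^1|v|^2dt$. Moreover, F\"ollmer's drift $v_k$ produces the law $\nu_k$ with energy exactly $D_k$. Since $\nu_k$ is a finite Gaussian mixture with a common covariance, this drift is a uniformly Lipschitz function of the state, and so it is adapted to the Brownian motion that drives it. Drive the $K$ processes by Brownian motions with correlation matrix $A$, and let $U$ collect their endpoints. Applying the first fact after multiplication by $A^{-1/2}$ gives
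\[
D(U\|\gamma_A)\le\tfrac12\EE\int_0^1|A^{-1/2}v|^2dt\le\sum_kc_kD_k . \IEEEQEDhereeqn
\]
\end{IEEEproof}

Using the two parts of Lemma~\ref{lem:hyper} separately is wasteful when correlations are strong. For that case we need to move between two nearby correlation matrices, at a cost which is a small \emph{fraction} of the divergence. Part (i) below is an instance of the shifted composition rule~\cite{AC}.

\begin{lemma}\label{lem:move}
Let $B$ and $C$ be correlation matrices.
\begin{enumerate}
\item[(i)] Let $\Xi,\Xi'$ be jointly distributed, let $N\sim\gamma_I$ be independent of them, and let $0<s<1$. Then
\[
D\left(\sqrt{1-s}\,\Xi+\sqrt s\,N\,\middle\|\,\gamma_{(1-s)C+sI}\right)\le D(\Xi'\|\gamma_C)+\frac{1-s}{2s}\,\EE|\Xi-\Xi'|^2 .
\]
\item[(ii)] If $B,C\succeq\lambda I$ and $D(\Xi\|\gamma_B)\le d<\infty$, then there is a $\Xi'$ with $D(\Xi'\|\gamma_C)\le d$ whose rows satisfy
\[
\sum_kW_2^2(\Xi_k,\Xi'_k)\le\frac{|C-B|^2}{2\lambda}\,d .
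\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Let $U=\sqrt{1-s}\,\Xi+\sqrt s\,N$. Compare the law of $(\Xi',U)$ with the law in which $\Xi'\sim\gamma_C$ and $U=\sqrt{1-s}\,\Xi'+\sqrt s\,N$. By the chain rule and convexity, the divergence is at most the stated right side. Then discard $\Xi'$.

(ii) Let $E=C-B$ and $B_t=B+tE$. Solve the linear equation
\[
\dot\Xi(t)=\tfrac12EB_t^{-1}\Xi(t),\qquad\Xi(0)=\Xi,
\]
and take $\Xi'=\Xi(1)$. This flow carries $\gamma_B$ to $\gamma_{B_t}$, so $D(\Xi(t)\|\gamma_{B_t})\le d$.

Under $\gamma_{B_t}$, the cross-covariance of a column of $\dot\Xi$ with the same column of $\Xi$ is $E/2$, whose diagonal is zero. Under that law the row $\dot\Xi_k$ is therefore independent of $\Xi_k$, with entries of variance $\sigma_k^2=(EB_t^{-1}E)_{kk}/4$. By data processing and the chain rule, the actual law of $\dot\Xi_k$ given $\Xi_k$ has average divergence at most $d$ from $\mathcal N(0,\sigma_k^2I)$. A law with mean $z$ has divergence at least $|z|^2/(2\sigma_k^2)$ from this Gaussian. Hence $w_k=\EE[\dot\Xi_k(t)|\Xi_k(t)]$ satisfies $\EE|w_k|^2\le2\sigma_k^2d$. (If $\sigma_k=0$, then $\dot\Xi_k=0$.)

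The law of $\Xi_k(t)$ solves the continuity equation with velocity field $w_k$. Along such a curve, the squared $W_2$ distance between the endpoints is at most $\int_0^1\EE|w_k|^2dt$~\cite[Theorem~8.3.1]{AGS}. Finally, $\sum_k\sigma_k^2\le|E|^2/(4\lambda)$.
\end{IEEEproof}

\subsection{The Capacity Region}

Assume now that the signatures are linearly independent, and put
\begin{align}\label{eq:AB}
\Sigma=G^{-1},\quad a_k=(1+\Sigma_{kk})^{-1/2},\quad J=\diag(a_k),\quad
A=I+J^{-1}(\Gamma-I)J^{-1},\quad B=J(\Gamma+\Sigma)J .
\end{align}
The normalized decorrelator output $\tilde Y=J\Sigma H^TY$ has law $\gamma_B$ when $Y\sim Q$. When $Y\sim\pi V$, its $k$th row has law $\nu_k$, \emph{whatever the coupling $\pi$}. By data processing,
\begin{align}\label{eq:decor}
D(\tilde Y\|\gamma_B)\le D(\pi V\|Q).
\end{align}

\begin{proposition}\label{prop:crit}
If $A\succ0$ and $1/\lambda_{\min}(A)-1\le1/\lambda_{\max}(B)$, then some coupling satisfies~\eqref{eq:goal}.
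\end{proposition}

\begin{IEEEproof}
The matrix $A$ is matched to $(a_k)$. Lemma~\ref{lem:hyper}(ii), \eqref{eq:deltaU} and Lemma~\ref{lem:denoise} give a coupling with $\delta_\Gamma(\pi)\le(1/\lambda_{\min}(A)-1)\sum_kD_k$. By~\eqref{eq:decor} and Lemma~\ref{lem:hyper}(i), $D(\pi V\|Q)\ge\sum_kD_k/\lambda_{\max}(B)$.
\end{IEEEproof}

To obtain conditions on the channel itself, we need to locate $\Gamma$.

\begin{lemma}\label{lem:gamma}
Suppose that $\alpha I\preceq\Omega\preceq\alpha' I$ with $\alpha>0$. Let $g_k(c)$ be the positive root of $g+cP_kg^2=L_k$. Then
\[
\sqrt{\alpha/\alpha'}\,I\preceq\diag(g_k(\alpha'))\preceq\Gamma\preceq\diag(g_k(\alpha))\preceq\sqrt{\alpha'/\alpha}\,I .
\]
Moreover, $L_k\ge1+1/\Sigma_{kk}$.
\end{lemma}

\begin{IEEEproof}
Let $\Theta=L^{-1/2}\Gamma L^{-1/2}$ and $G'=L^{1/2}GL^{1/2}$. Then $\Theta+\Theta G'\Theta=I$, so $\Theta\preceq I$ and
\[
\Theta^{-1}=\tfrac12I+\left(\tfrac14I+G'\right)^{1/2}.
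\]
The matrix $G'$ lies between $\alpha\diag(P_kL_k)$ and $\alpha'\diag(P_kL_k)$. Operator monotonicity of the square root gives the two inner inequalities. As $\Gamma_{kk}=1$, they imply $g_k(\alpha')\le1\le g_k(\alpha)$, that is, $1+\alpha P_k\le L_k\le1+\alpha'P_k$. Substituting $g=\sqrt{\alpha/\alpha'}$ and $g=\sqrt{\alpha'/\alpha}$ in the respective quadratics gives the outer inequalities. Finally, by Cauchy--Schwarz, $(L_k-1)\Sigma_{kk}=(\Gamma G\Gamma)_{kk}(G^{-1})_{kk}\ge\Gamma_{kk}^2=1$.
\end{IEEEproof}

\begin{theorem}[Maximal-error capacity region]\label{thm:main}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\|\Omega-I\|\le1-1/\sqrt2$;
\item[(b)] $\omega=\lambda_{\min}(\Omega)>0$ and $\min_kP_k\ge36K^3/\omega^2$.
\end{enumerate}
Then $\Cmax=\Reg$. Moreover, for fixed $\epsilon<1$, every code with $\bar\epsilon\le\epsilon$ satisfies
\[
\sum_{k\in S}\log M_k\le nF(S)+O(\sqrt n)\qquad\text{for all nonempty }S .
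\]
The region equals the average-error region if and only if the signatures are orthogonal.
\end{theorem}

\begin{IEEEproof}
Both conditions are inherited by subsets of users. By Theorem~\ref{thm:ach} and Proposition~\ref{prop:coupling}, the first two claims follow once we establish~\eqref{eq:goal}.

\emph{Case (a).} Let $t=\|\Omega-I\|$. On $[1-t,1+t]$ we have $2-z\le1/z\le(2-z)/(1-t^2)$. Apply this to $\Omega$, which has unit diagonal, to get
\[
\frac1{P_k}\le\Sigma_{kk}\le\frac1{(1-t^2)P_k}.
\]
Use Lemma~\ref{lem:gamma} with $\alpha=1-t$ and $\alpha'=1+t$. It gives $\Gamma\preceq I/(1-t)$. Also $\Sigma\preceq\diag(1/P_k)/(1-t)\preceq\diag(\Sigma_{kk})/(1-t)$. Hence $B\preceq I/(1-t)$.

Next let $g=g_k(1+t)\le1$ and $q=1/\Sigma_{kk}$, so that $a_k^2=q/(1+q)$ and $(1+t)P_k\le q/(1-t)$. Then
\[
g\Big(1+\frac q{1-t}\Big)\ge L_k\ge1+q,\qquad\text{whence}\qquad 1-g\le\frac t{1-t}\,a_k^2 .
\]
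Therefore $\Gamma-I\succeq-\frac t{1-t}J^2$ and $A\succeq\frac{1-2t}{1-t}I$. Proposition~\ref{prop:crit} applies because $t/(1-2t)\le1-t$ for $t\le1-1/\sqrt2$.

\emph{Case (b).} Let $\pi$ minimize $\delta_\Gamma$ over the compact set of couplings of the codebooks, and put $d=D(\pi V\|Q)$. We use the channel output of $\pi$ to build a competing coupling. Set
\[
s=\frac1{\omega\min_kP_k}\le\frac{\omega}{36K^3},\qquad\lambda=\frac12\sqrt{\frac\omega K}.
\]
Then $\|\Sigma\|\le s$, and Lemma~\ref{lem:gamma} with $\alpha=\omega$, $\alpha'=K$ gives $\Gamma\succeq2\lambda I$. Let $C$ have unit diagonal and off-diagonal entries
\[
C_{jk}=\frac{\Gamma_{jk}}{(1-s)^2a_ja_k}.
\]
Since $1/(1+s)\le a_ja_k\le1$, the entries of $B-\Gamma$ are at most $2s$ in absolute value, and those of $C-\Gamma$ are at most $4s$. As $4Ks\le\lambda$, we obtain
\[
B,C\succeq\lambda I,\qquad|C-B|^2\le36K^2s^2\le4\lambda^2s .
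\]

By~\eqref{eq:decor} and Lemma~\ref{lem:move}(ii), applied to $\tilde Y$, there is a $\Xi'$ with $D(\Xi'\|\gamma_C)\le d$ and $\sum_kW_2^2(\nu_k,\Xi'_k)\le2\lambda sd$. Transport each row of $\Xi'$ optimally to $\nu_k$. This yields a coupling $\Xi$ of the $\nu_k$ with $\EE|\Xi-\Xi'|^2\le2\lambda sd$.

Let $U=\sqrt{1-s}\,\Xi+\sqrt s\,N$. Its rows have the smoothed laws $\nu'_k$ with coefficients $a'_k=\sqrt{1-s}\,a_k$. The matrix $A'=(1-s)C+sI\succeq\lambda I$ is matched to these coefficients. Let $\Phi$ be the infimum of $D(\cdot\|\gamma_{A'})$ over couplings of the $\nu'_k$. Lemma~\ref{lem:move}(i) gives
\[
\Phi\le D(U\|\gamma_{A'})\le(1+\lambda)d,
\]
while Lemma~\ref{lem:hyper}(ii) gives $\sum_kD(\nu'_k\|\gamma)\ge\lambda\Phi$. By minimality of $\pi$, Lemma~\ref{lem:denoise} and~\eqref{eq:deltaU},
\[
\delta_\Gamma(\pi)\le\Phi-\sum_kD(\nu'_k\|\gamma)\le(1-\lambda)\Phi\le(1-\lambda^2)d .
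\]
This proves~\eqref{eq:goal}.

It remains to compare the two regions. Orthogonal signatures give parallel single-user channels, for which the two error criteria yield the same region. Otherwise $I+G$ is not diagonal, so by Lemma~\ref{lem:flat} the identity is not a minimizer in~\eqref{eq:F}. Then $F$ is strictly below the average-error sum capacity $\frac12\log\det(I+G)$.
\end{IEEEproof}

\begin{remark}\label{rem:tdma}
The constants in Theorem~\ref{thm:main} are not optimized, but the hypotheses cannot be dropped. Take two users with $P_1=P_2=P$. By~\eqref{eq:two},
\[
e^{2F}=1+2P+P^2\left(1-r^2-r^2/\zeta\right),\qquad\zeta\le1+2P .
\]
Time division with power control achieves the sum rate $\frac12\log(1+2P)$ under maximal error. This exceeds $F$ whenever $(1-r^2)(1+2P)<r^2$. Hence the constant in (a) cannot be raised above $1/\sqrt2$, and the threshold in (b) must grow at least in proportion to $1/\omega$ as $\omega\to0$.
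\end{remark}

\subsection{Relation to Previous Bounds}

For two users, $F$ is the minimum of $I(X_1;X_2)+I(X_1,X_2;Y)$ over jointly Gaussian unit-variance inputs. An expression of this shape appears in Lapidoth's region for mismatched decoding~\cite{Lapidoth}. There the dependence describes a competing pair, whereas here it describes the transmitted one. A small correlation changes the second term to first order, at a second-order cost in the first term. This fact underlies the large gain from limited cooperation found in~\cite{NEL2}; under maximal error it works against the users.

The wringing converses of~\cite{FongTan,Kosut} remove dependence between the codewords, and so they lead to the average-error region. Proposition~\ref{prop:coupling} introduces dependence instead. The closest precedents for this are Dueck's example~\cite{Dueck} and the use of reverse hypercontractivity for the zero-error binary adder channel~\cite{AKKN}. Those works give outer bounds. Here the bound is tight because the output divergence in~\eqref{eq:coupling} is retained and pays for $\delta_\Gamma$.

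\subsection{Performance Comparison}

Table~\ref{tab} compares sum rates for two users with equal SNR. Time division, and decorrelation followed by single-user decoding, are the two immediate ways to obtain small maximal error. The first row is covered by Theorem~\ref{thm:main}(a). The second is covered by Proposition~\ref{prop:crit}, since there $A_{12}\approx-0.363$ and $B_{12}\approx-0.353$. In both rows the loss relative to average error is positive, and it is much smaller than the loss of these two schemes.

\begin{table}[h]
\centering
\caption{Sum rates in bits per channel use}\label{tab}
\begin{tabular}{cc|cccc}
$P$ & $r$ & Time division & Decorrelation & Maximal-error capacity & Average-error capacity\\\hline
1 & 0.25 & 0.792 & 0.954 & 0.985 & 0.989\\
10 & 0.6 & 2.196 & 2.888 & 3.189 & 3.205
\end{tabular}
\end{table}

\section{The Scalar Channel}

We turn to the channel $Y=\sqrt{P_1}\,x_1+\sqrt{P_2}\,x_2+Z$, for which $r=1$ and $F=\frac12\log\zeta$. The receiver can no longer isolate a noisy copy of each codeword. However, if the weak user operates near its single-user capacity $C_1=\frac12\log(1+P_1)$, then its smoothed codebook is nearly Gaussian. The output can then serve as a noisy copy of the strong user's codeword. Transport inequalities were used for a corner point in a related way in~\cite{PW}, on the interference channel.

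\begin{theorem}[A corner point]\label{thm:corner}
For the two-user scalar channel with $P_2\ge8(1+P_1)$,
\begin{align}\label{eq:corner}
\max\{R_2:(C_1,R_2)\in\Cmax\}=\frac12\log\frac{1+P_1+P_2+\sqrt{(1+P_1+P_2)^2-4P_1P_2}}{2(1+P_1)} .
\end{align}
\end{theorem}

\begin{IEEEproof}
The right side is $F-C_1$. Since $1+P_1\le\zeta\le(1+P_1)(1+P_2)$, the point $(C_1,F-C_1)$ lies in $\Reg$, and it is achievable by Theorem~\ref{thm:ach}.

For the converse, write $\Gamma_{12}=-\rho$ with $\rho=\sqrt{P_1P_2}/\zeta$. Smooth the codebooks with $a_1^2=P_1/(1+P_1)$ and $a_2^2=1/3$. Proposition~\ref{prop:coupling}, applied to user~1 alone, gives
\begin{align}\label{eq:D1}
D_1\le nC_1-\log M_1+O(\sqrt n).
\end{align}
Since $\zeta\ge P_2$, the number $\tau=\rho^2/a_1^2=P_2(1+P_1)/\zeta^2$ is at most $1/8$. The matched matrix $A$ thus has $A_{12}^2\le3/8$, which implies $A^{-1}\preceq\diag(16,5/3)$. Take $U$ from Lemma~\ref{lem:hyper}(ii), and $X\sim\pi$ from Lemma~\ref{lem:denoise}. Put
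\[
\delta=\delta_A(P_U),\qquad\Delta=\delta-\delta_\Gamma(\pi)\ge0,\qquad d=D(\pi V\|Q).
\]
By~\eqref{eq:deltaU},
\begin{align}\label{eq:delta}
\delta\le15D_1+\tfrac23D_2 .
\end{align}
The actual and reference densities of $U$ given $X_2$ are $P_U(u)p_2(u_2|x_2)/\nu_2(u_2)$ and $\gamma_A(u)p_2(u_2|x_2)/\gamma(u_2)$. Together with~\eqref{eq:denoise}, this gives
\begin{align}\label{eq:twodiv}
D(P_{U|X}\|P^*_{U|X}|\pi)=\Delta,\qquad D(P_{U|X_2}\|P^*_{U|X_2}|\mu_2)=\delta+D_1 .
\end{align}

\emph{A simulated output.} In the reference model, the per-coordinate covariance of $U_1$ and $X_1$ given $X_2$ is $a_1(1-\tau)>0$. Hence there is a linear combination $\hat Y$ of $U_1$ and $X_2$ which, in that model, has the form
\[
\hat Y=\sqrt{P_1}\,X_1+\sqrt{P_2}\,X_2+\sqrt v\,N,
\]
with $N\sim\gamma$ independent of $X$. To find $v$, compute the inverse variance of $X_1$ given $(U_1,X_2)$ in two ways. The Markov chain $X_1-U_1-X_2$ gives $1+P_1$. Conditioning on $X_2$ and then on $\hat Y$ gives $1/(1-\rho^2)+P_1/v$. Therefore $v=(1-\rho^2)/(1-\tau)$, which lies in $[1,8/7]$.

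In the same model, the law of $\hat Y$ given $X_2$ is $\mathcal N(bX_2,wI)$, where
\[
b=\sqrt{P_2}\,(1-P_1/\zeta)\ge\tfrac78\sqrt{P_2},\qquad w=P_1(1-\rho^2)+v\le P_2/7 .
\]
With $\sigma^2=b^2+w$, it follows that $v/\sigma^2\le w/\sigma^2\le64/407<0.16$.

\emph{Bounding $D_2$.} Return to the actual joint law of $(X,U)$, and consider three laws on $\RR^n$. In the first and the third, $N\sim\gamma$ is independent of everything else.
\begin{itemize}
\item $\Lambda_1$ is the law of $Y+\sqrt{v-1}\,N$, where $Y\sim\pi V$.
\item $\Lambda_2$ is the law of $\hat Y$.
\item $\Lambda_3$ is the law of $bX_2+\sqrt w\,N$.
\end{itemize}
Talagrand's inequality~\cite{Tal} states that $W_2^2(\Lambda,\mathcal N(z,cI))\le2c\,D(\Lambda\|\mathcal N(z,cI))$. Adding noise of variance $v-1$ to $Q$ gives $\gamma_{\sigma^2}$, so $W_2^2(\Lambda_1,\gamma_{\sigma^2})\le2\sigma^2d$. Apply the inequality to $\hat Y$ conditionally on $X$, and then conditionally on $X_2$. By~\eqref{eq:twodiv} and data processing,
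\[
W_2^2(\Lambda_1,\Lambda_2)\le2v\Delta,\qquad W_2^2(\Lambda_2,\Lambda_3)\le2w(\delta+D_1).
\]
The law $\nu_2$ is obtained from $\Lambda_3$ by scaling by $1/\sigma$ and then smoothing as in Lemma~\ref{lem:move}(i), with $1-s=\sigma^2/(3b^2)\le2/5$. Use that lemma for a single row, with $\Xi'\sim\gamma$ optimally coupled. By the triangle inequality,
\begin{align}\label{eq:D2}
D_2\le\frac23\cdot\frac{W_2^2(\Lambda_3,\gamma_{\sigma^2})}{2\sigma^2}\le\frac23\left(\sqrt d+0.4\sqrt\Delta+0.4\sqrt{\delta+D_1}\right)^2 .
\end{align}

\emph{Conclusion.} Suppose that $\delta_\Gamma(\pi)>d$, that is, $d+\Delta<\delta$. By Cauchy--Schwarz, the square in~\eqref{eq:D2} is then at most $(\sqrt{1.16}+0.4)^2(\delta+D_1)\le2.2(\delta+D_1)$. Substituting in~\eqref{eq:delta} gives
\[
\delta\le15D_1+\tfrac{44}{45}(\delta+D_1),
\]
so $\delta\le719D_1$. Thus $\delta_\Gamma(\pi)-d\le719D_1$ in all cases. By Proposition~\ref{prop:coupling} and~\eqref{eq:D1}, every point of $\Cmax$ satisfies
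\[
R_1+R_2\le F+719\,(C_1-R_1).
\]
Setting $R_1=C_1$ completes the proof.
\end{IEEEproof}

\begin{remark}
Under average error, the corresponding corner has $R_2=\frac12\log(1+P_2/(1+P_1))$, and it is reached by decoding the strong user while treating the weak one as noise. In the range of Theorem~\ref{thm:corner}, no deterministic encoders reach that point under maximal error. For $P_1=10$ and $P_2=88$, the rate of the strong user drops from $1.585$ to $1.509$ bits.
\end{remark}

\end{document}
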